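\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\phiL}{\phi_{\mathrm{L}}}
\newcommand{\betaU}{\beta_{\mathrm{U}}}

\begin{document}

\title{A Short Proof of an Instabilizability Theorem for Linear
Stochastic Systems Under Control Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Cetinkaya and Kishida
on continuous-time linear systems with additive and multiplicative
noise. The theorem assumes that some nonnegative quadratic form of
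the state is expanded by the uncontrolled dynamics and excited by the
additive noise. It states that the second moment of the state then
diverges, from every initial state, under every adapted input whose
time-averaged second moment is bounded by a constant below an
explicit threshold. We obtain the full theorem by completing one
square, which removes the state from the drift estimate and leaves a
lower bound that is linear in time. The reverse Gronwall inequality,
the auxiliary parameter, and the case distinction of the original
proof are not needed.
\end{abstract}

\begin{IEEEkeywords}
Stochastic systems, constrained control, completion of squares
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{imits} on the control input can rule out
stabilization altogether. The classical instance is a deterministic
linear system with an exponentially unstable mode, which no bounded
input can stabilize globally \cite{sontag1984,sussmann1994}.

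Noise strengthens this obstruction. For strictly unstable
discrete-time systems with unbounded additive noise,
\cite{chatterjee2012} showed that hard input bounds preclude a
bounded second moment of the state. The work \cite{ck-discrete} found
conditions under which the same happens when only the time-averaged
second moment of the input is bounded. A related limit, on the
signal-to-noise ratio needed for stabilization by linear
time-invariant feedback, was derived in \cite{braslavsky2007}.

Cetinkaya and Kishida \cite[Theorem~3.1]{ck} established an
impossibility result for continuous-time systems with both additive
and multiplicative noise. Their proof, the only one we know of in the
literature, follows a quadratic form $V$ along the state. It separates
two cases, according to whether the input acts on $V$. When it does,
a first lemma supplies a parameter with which the cross term between
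state and input is absorbed into a part of the unstable drift. In both
cases the outcome is an integral inequality for $\E[V(x(t))]$, which
is solved by a second lemma, a reverse Gronwall inequality.

In this paper, we prove the same theorem, with the same hypotheses and
the same threshold, without these steps. The observation is that the
\emph{whole} unstable drift may be spent on the cross term. The two
then combine into a square, and the drift of $V$ is at least a
constant contributed by the noise minus a multiple of $\|u\|^{2}$.
This bound does not involve the state, so there is no integral
inequality to solve. The threshold of the theorem is exactly the input
level at which the bound averages to zero.

The ingredients are not new. The function $V$, its Ito differential,
and a parametrized form of the quadratic inequality all appear in
\cite{ck} (see Remark~\ref{rem:compare}). Completing the square is the
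basic device of linear-quadratic control \cite{willems1971}; for
state-dependent noise, see \cite{wonham1967,willems1976}. Our
contribution is to notice that, with the right weight, this device
already proves the theorem.

Section~\ref{sec:problem} states the problem, and
Section~\ref{sec:main} contains the proof.
Section~\ref{sec:riccati} relates the proof to the classical Riccati
argument, and Section~\ref{sec:example} compares the two on an
example; neither is needed for the theorem.
Section~\ref{sec:conclusion} concludes.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm,
$\tr(\cdot)$ for the trace, and $\lambda_{\max}(H)$ for the largest
eigenvalue of a Hermitian matrix $H$. For Hermitian matrices,
$H_{1}\geq H_{2}$ means that $H_{1}-H_{2}$ is nonnegative-definite.
Also, $s\wedge t\triangleq\min\{s,t\}$. All processes are defined on a
probability space with expectation $\E$ and a filtration
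$\{\mathcal{F}_{t}\}_{t\geq0}$, augmented in the usual way. The
process $W$ is a standard $\mathbb{R}^{\ell_{1}+\ell_{2}}$-valued
Wiener process relative to this filtration.

\section{Linear Ito Systems with Constrained Inputs}
\label{sec:problem}

The system studied in \cite{ck} is
\begin{align}
\dd x(t) & =(Ax(t)+Bu(t))\,\dd t\nonumber\\
 & \quad+[C_{1}x(t),\ldots,C_{\ell_{1}}x(t),\,D]\,\dd W(t),
\label{eq:system}
\end{align}
with a deterministic initial state $x(0)=x_{0}\in\mathbb{R}^{n}$.
Here $A,C_{i}\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$,
and $D\in\mathbb{R}^{n\times\ell_{2}}$. The input is an
$\mathcal{F}_{t}$-adapted process which, for a constant
$\hat{u}\geq0$, obeys
\begin{align}
\frac{1}{t}\int_{0}^{t}\E[\|u(s)\|^{2}]\,\dd s\leq\hat{u},\quad t>0.
\label{eq:constraint}
\end{align}
Under a feedback policy, $u$ denotes the input process that the policy
produces. It is understood to be jointly measurable, so that the
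integrals above make sense. Passing to a modification, we may take it
to be progressively measurable \cite[Ch.~1, Prop.~1.12]{karatzas}.

Besides Ito's formula, we use two textbook facts, neither of which
concerns stability. The first is the existence and uniqueness theorem
for equations with Lipschitz coefficients \cite[Ch.~1, Sec.~6]{yong}.
It states that if $u$ is progressively measurable and
$\E[\int_{0}^{t}\|u(s)\|^{2}\dd s]<\infty$ for all $t$, as
\eqref{eq:constraint} ensures, then \eqref{eq:system} has a unique
continuous adapted solution, and
\begin{align}
\E\Big[\sup_{0\leq s\leq t}\|x(s)\|^{2}\Big]<\infty,\quad t\geq0.
\label{eq:finite}
\end{align}
The second is the usual way of discarding a stochastic integral. We
include its proof.

\begin{lemma}\label{lem:fatou}
Let $M$ be a continuous local martingale with $M(0)=0$. If an
integrable random variable $Z$ satisfies $M(s)\leq Z$ for all
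$s\in[0,t]$, then $\E[M(t)]\geq0$.
\end{lemma}

\begin{proof}
For localizing times $\tau_{k}\uparrow\infty$, Fatou's lemma gives
$\E[Z-M(t)]\leq\liminf_{k}\E[Z-M(t\wedge\tau_{k})]=\E[Z]$.
\end{proof}

\section{A Short Proof of the Impossibility of Stabilization}
\label{sec:main}

We now state Theorem~3.1 of \cite{ck} and prove it.

\begin{theorem}[Cetinkaya and Kishida]\label{thm:main}
Let $R\in\mathbb{C}^{n\times n}\setminus\{0\}$ be Hermitian and
nonnegative-definite, let $\phiL>0$, and suppose that
\begin{align}
\Lambda\triangleq A^{\T}R+RA+\sum_{i=1}^{\ell_{1}}C_{i}^{\T}RC_{i}
 & \geq\phiL R,\label{eq:expanding}\\
\sigma\triangleq\tr(D^{\T}RD) & >0.\label{eq:excited}
\end{align}
Put $\betaU\triangleq\lambda_{\max}(B^{\T}RB)$, and suppose that
\begin{align}
\hat{u}<\begin{cases}
\phiL\sigma/\betaU, & \text{if }\betaU\neq0,\\
\infty, & \text{if }\betaU=0.
\end{cases}\label{eq:threshold}
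\end{align}
Then, for every $x_{0}\in\mathbb{R}^{n}$ and every
$\mathcal{F}_{t}$-adapted input obeying \eqref{eq:constraint}, the
solution of \eqref{eq:system} satisfies
$\lim_{t\to\infty}\E[\|x(t)\|^{2}]=\infty$.
\end{theorem}

\begin{proof}
For $x\in\mathbb{R}^{n}$, the number $V(x)\triangleq x^{\T}Rx$ is real
and $0\leq V(x)\leq\lambda_{\max}(R)\|x\|^{2}$. By Ito's formula,
\begin{align}
\dd V(x(t))=\big(\sigma+g(x(t),u(t))\big)\,\dd t+\dd M(t),
\label{eq:ito}
\end{align}
where $M$ is a continuous local martingale with $M(0)=0$ and
$g(x,u)\triangleq x^{\T}\Lambda x+x^{\T}RBu+u^{\T}B^{\T}Rx$. Using
\eqref{eq:expanding} and completing the square, we get
\begin{align}
g(x,u) & \geq\phiL V(x)+x^{\T}RBu+u^{\T}B^{\T}Rx\nonumber\\
 & =\phiL V\Big(x+\frac{Bu}{\phiL}\Big)-\frac{V(Bu)}{\phiL}
 \geq-\frac{\betaU}{\phiL}\|u\|^{2}.\label{eq:square}
\end{align}
Hence, almost surely, for all $t\geq0$,
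\begin{align*}
M(t)\leq V(x(t))-V(x_{0})-\sigma t
 +\frac{\betaU}{\phiL}\int_{0}^{t}\|u(s)\|^{2}\dd s.
\end{align*}
By \eqref{eq:constraint} and \eqref{eq:finite}, the supremum of the
right-hand side over any bounded time interval is integrable, so
$\E[M(t)]\geq0$ by Lemma~\ref{lem:fatou}. Taking expectations and
using \eqref{eq:constraint}, we obtain
\begin{align}
\E[V(x(t))]\geq V(x_{0})+\Big(\sigma-\frac{\betaU\hat{u}}{\phiL}\Big)t.
\label{eq:linear}
\end{align}
The coefficient of $t$ is positive by \eqref{eq:excited} and
\eqref{eq:threshold}. Therefore
$\E[\|x(t)\|^{2}]\geq\E[V(x(t))]/\lambda_{\max}(R)\to\infty$.
\end{proof}

Inequality \eqref{eq:linear} explains the threshold. The additive
noise raises $\E[V]$ at rate $\sigma$. Whatever the state is, an input
working against the unstable drift can lower it at a net average rate
of at most $\betaU\hat{u}/\phiL$. Condition \eqref{eq:threshold} says
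that the first rate exceeds the second.

\begin{remark}[Comparison with the original proof]\label{rem:compare}
In \cite[Eq.~(15)]{ck}, the cross term in $g$ is bounded below by
$-(\phiL/q)V(x)-(q/\phiL)V(Bu)$, with a parameter $q>1$ provided by
\cite[Lemma~2.2]{ck}. This leaves the term
$\phiL(1-1/q)\int_{0}^{t}\E[V(x(s))]\dd s$ in the estimate. That term
is treated by the reverse Gronwall inequality \cite[Lemma~2.3]{ck},
which is stated for a positive coefficient. Our \eqref{eq:square} is
the excluded endpoint $q=1$, where the term vanishes and neither lemma
is needed. Since we never divide by $\betaU$, the case $\betaU=0$
needs no separate argument.\hfill$\triangleleft$
\end{remark}

\begin{remark}[Integrability]
The use of \eqref{eq:finite} and Lemma~\ref{lem:fatou} replaces the
step in \cite{ck} where the stochastic integrals are assigned mean
zero by the theorem for square-integrable integrands. With
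multiplicative noise the integrands are quadratic in $x$, so that
theorem in general calls for fourth moments, which
\eqref{eq:constraint} does not provide. The proof above uses second
moments only.\hfill$\triangleleft$
\end{remark}

\begin{remark}[Scalar systems]
Let $n=m=\ell_{1}=1$, $B\neq0$, $R=1$, and $\phiL=2A+C_{1}^{2}>0$.
Then equality holds throughout \eqref{eq:square} exactly when
$u=-\phiL x/B$. This is the feedback used in
\cite[Proposition~3.5]{ck} to show that the threshold is tight for
scalar systems.\hfill$\triangleleft$
\end{remark}

\subsection{Recovery of the exponential estimates}

The original proof passes through exponential lower bounds that are
not part of the theorem. They too follow from the square, if it is
completed with a smaller weight.

\begin{proposition}\label{prop:exp}
Under the hypotheses of Theorem~\ref{thm:main}, let
$\delta\in(0,\phiL)$ and $b\triangleq\betaU/(\phiL-\delta)$. Then, for
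all $t\geq0$,
\begin{align}
\E[V(x(t))]\geq V(x_{0})e^{\delta t}
 +\frac{\sigma-b\hat{u}}{\delta}(e^{\delta t}-1).\label{eq:exp}
\end{align}
\end{proposition}

\begin{proof}
Completing the square as in \eqref{eq:square}, with $\phiL-\delta$ in
place of $\phiL$, gives $g(x,u)-\delta V(x)\geq-b\|u\|^{2}$. So
\eqref{eq:ito} and the product rule yield
\begin{align*}
\int_{0}^{t}e^{-\delta s}\dd M(s) & \leq e^{-\delta t}V(x(t))-V(x_{0})\\
 & \quad-\int_{0}^{t}e^{-\delta s}\big(\sigma-b\|u(s)\|^{2}\big)\dd s.
\end{align*}
As before, \eqref{eq:constraint}, \eqref{eq:finite}, and
Lemma~\ref{lem:fatou} show that the left-hand side has nonnegative
mean. Let $U(t)\triangleq\int_{0}^{t}\E[\|u(s)\|^{2}]\dd s$. Since
$U(s)\leq\hat{u}s$, integration by parts gives
\begin{align*}
\int_{0}^{t}e^{-\delta s}\dd U(s)
 & =e^{-\delta t}U(t)+\delta\int_{0}^{t}e^{-\delta s}U(s)\,\dd s\\
 & \leq\hat{u}(1-e^{-\delta t})/\delta.
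\end{align*}
Thus $e^{-\delta t}\E[V(x(t))]\geq
V(x_{0})+(\sigma-b\hat{u})(1-e^{-\delta t})/\delta$, which is
\eqref{eq:exp}.
\end{proof}

The choice $\delta=\phiL(1-1/q)$ gives \cite[Eq.~(19)]{ck}. When
$\betaU=0$, letting $\delta\uparrow\phiL$ gives \cite[Eq.~(14)]{ck}.

\section{Setting with a Riccati Inequality}
\label{sec:riccati}

In \eqref{eq:square} the square is completed in the state.
Linear-quadratic theory usually completes it in the input
\cite{willems1971,wonham1967}. For comparison, we record what that
classical choice gives under the constraint \eqref{eq:constraint}.

\begin{proposition}\label{prop:riccati}
Let $P\in\mathbb{R}^{n\times n}$ be symmetric and
nonnegative-definite, with
\begin{align}
A^{\T}P+PA+\sum_{i=1}^{\ell_{1}}C_{i}^{\T}PC_{i}\geq PBB^{\T}P.
\label{eq:riccati}
\end{align}
If $0\leq\hat{u}<\tr(D^{\T}PD)$, then $\E[\|x(t)\|^{2}]\to\infty$ for
every $x_{0}\in\mathbb{R}^{n}$ and every $\mathcal{F}_{t}$-adapted
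input obeying \eqref{eq:constraint}.
\end{proposition}

\begin{proof}
Note that $P\neq0$. Define $V$, $\sigma$, and $g$ with $P$ in place of
$R$. By \eqref{eq:riccati},
\begin{align*}
g(x,u)\geq\|u+B^{\T}Px\|^{2}-\|u\|^{2}\geq-\|u\|^{2}.
\end{align*}
The part of the proof of Theorem~\ref{thm:main} after
\eqref{eq:square} now applies with $1$ in place of $\betaU/\phiL$, and
the coefficient of $t$ in \eqref{eq:linear} is $\sigma-\hat{u}>0$.
\end{proof}

For $\betaU>0$, Theorem~\ref{thm:main} can also be reached along this
route, at the cost of a matrix reduction. Let $S$ be the entrywise
real part of $R$. It is symmetric and has the same quadratic form as
$R$ on $\mathbb{R}^{n}$. Hence $S\geq0$, $S$ satisfies
\eqref{eq:expanding}, $\tr(D^{\T}SD)=\sigma$, and
$\lambda_{\max}(S^{1/2}BB^{\T}S^{1/2})=\lambda_{\max}(B^{\T}SB)
\leq\betaU$. The last bound gives $SBB^{\T}S\leq\betaU S$, so
$P=(\phiL/\betaU)S$ satisfies \eqref{eq:riccati}, with
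$\tr(D^{\T}PD)=\phiL\sigma/\betaU$. Completing the square in the state
avoids both this reduction and the restriction $\betaU>0$.

\section{Numerical Example}
\label{sec:example}

The two squares can lead to different thresholds. Take Example~1 of
\cite{ck} without multiplicative noise, that is, $C_{i}=0$ and
\begin{align*}
A=\begin{bmatrix}0 & 1\\ -1 & a\end{bmatrix},\quad
B=\begin{bmatrix}0\\ 1\end{bmatrix},\quad
D=d\begin{bmatrix}1\\ 1\end{bmatrix},
\end{align*}
with $a>0$ and $d\neq0$. The matrix $P=\mathrm{diag}(2a,2a)$ satisfies
\eqref{eq:riccati} with equality. By Proposition~\ref{prop:riccati},
the second moment diverges whenever $\hat{u}<4ad^{2}$.

This range cannot be enlarged. Let $x_{0}=0$ and
$u=-B^{\T}Px=-2ax_{2}$. The closed-loop matrix $F=A-BB^{\T}P$ has
trace $-a$ and determinant $1$, so it is Hurwitz. The matrix
$\E[x(t)x^{\T}(t)]=\int_{0}^{t}e^{Fs}DD^{\T}e^{F^{\T}s}\dd s$
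therefore increases to the solution $X$ of $FX+XF^{\T}+DD^{\T}=0$.
Taking traces gives $X_{22}=d^{2}/a$. Thus the second moment of the
state is bounded, while $\E[u^{2}(t)]\leq4ad^{2}$ for all $t$.

For $a=1.5$ and $d=1$, the values of $\hat{u}$ that force divergence
from every initial state thus form the interval $[0,6)$. The interval
reported in \cite[Table~I]{ck} from Theorem~\ref{thm:main} is $[0,1)$.

\section{Conclusion}
\label{sec:conclusion}

We have derived the instabilizability theorem of \cite{ck}, under its
original hypotheses, from Ito's formula and one completed square. The
square bounds the drift of $V$ independently of the state, and
divergence follows on taking expectations. The same square with a
smaller weight returns the exponential estimates of the original
proof.

\end{document}
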